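# Short Proofs of Consistency for Simulation-Based Games

Claude

*Autonomous unpublished manuscript*

When the payoffs of a game are accessible only through a simulator, its equilibria must be estimated from noisy data. Vorobeychik [2010] justified two estimators. He showed that equilibria of the sample-mean game approach the true equilibrium set, and that a maximum-a-posteriori (MAP) estimator is consistent and almost surely unique. We give short, self-contained proofs of both results. For the first, a single passage to the limit replaces six auxiliary statements. This argument is the classical closed-graph argument, and we do not claim to improve on it. For the second, we write the posterior probability of equilibrium as a distribution function evaluated at standardized payoff differences. Uniqueness then follows from monotonicity and consistency from the union bound, which is simpler than any earlier proof we know. Finally, we show that the MAP consistency theorem, read literally, needs two corrections, and we prove the corrected statement.

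Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis

General Terms: Theory

Additional Key Words and Phrases: Empirical games, Nash equilibrium, consistency

## 1. INTRODUCTION

An analyst who studies an auction or a supply chain by simulation solves an estimate of the game. More data should bring the resulting solutions closer to the real ones. Vorobeychik [2010], henceforth [V], made this precise for finite games. That paper does not label one theorem as its main result, so we prove its guarantees for both of the estimators it studies:

1. Empirical equilibria converge to the set of true equilibria [V, Theorem 5.3], and empirical regret converges uniformly [V, Theorem 5.1].
2. The MAP estimator is almost surely unique [V, Theorem 7.4] and consistent [V, Theorem 7.8].

We do not revisit the finite-sample bounds of [V, Section 6].

Our proofs use no lemma of [V] and no theorem about the existence or stability of equilibria. Apart from elementary analysis and probability, they need only the strong law of large numbers: *averages of i.i.d. integrable real random variables converge almost surely to their mean.*

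## 2. RELATED WORK

### 2.1 Convergence of Empirical Equilibria

The proof in [V] shows that regret converges uniformly, that it is continuous, and that it has a positive minimum away from the equilibria. Later work shortened the first step. Tuyls et al. [2018] showed that a uniform payoff error of $\gamma$ makes each empirical equilibrium a true $2\gamma$-equilibrium. Areyan Viqueira et al. [2019] gave containments in both directions, and Cousins et al. [2022] expressed these as a Lipschitz property of regret. Such bounds control regret, so the other two steps are still needed to control distance.

We bypass regret by applying, on each sample path, the textbook proof that the Nash correspondence has a closed graph [Fudenberg and Tirole 1991, Section 1.3.2]. Pathwise arguments of this kind are also standard in sample average approximation [Shapiro et al. 2009, Chapter 5].

### 2.2 Posterior Probability of Equilibrium

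The only proofs of the MAP results that we know are in the online companion of [V]. They estimate an integral of a product of normal distribution functions.

The ingredients of our replacement have appeared in other settings. Picheny et al. [2019] write the probability of equilibrium through multivariate normal distribution functions in order to compute it. Comparing a probability of false selection with the largest pairwise error probability is standard in ranking and selection [Glynn and Juneja 2004]. Cox [2020] develops in general the idea of proving uniqueness of an optimizer by varying the data. Our contribution is to observe that these ideas remove the integral estimates from the MAP proofs.

## 3. GAMES AND SAMPLES

A game has a finite set $I$ of players, finite nonempty action sets $A_i$, and a payoff array $u=(u_i(a))_{i\in I,\,a\in A}$, where $A=\prod_i A_i$. The set $S$ of mixed profiles is a product of simplices, and we regard $A$ as a subset of $S$. Any payoff array $w$ extends to $S$ by

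$$w_i(s)=\sum_{a\in A}w_i(a)\prod_{j\in I}s_j(a_j). \tag{1}$$

A profile $s$ is a *Nash equilibrium* of $w$ if

$$w_i(b,s_{-i})\le w_i(s)\qquad\text{for all } i\in I,\ b\in A_i. \tag{2}$$

Its *regret* is $\max_{i,b}\,[w_i(b,s_{-i})-w_i(s)]$.

For each entry $(i,a)$, the simulator supplies i.i.d. integrable samples with mean $u_i(a)$. Different entries may be dependent. The *empirical game* $\hat u_n$ averages an initial segment of each sample sequence, of deterministic length at least $n$. There are finitely many entries, so the strong law gives

$$\hat u_n\to u\quad\text{almost surely.} \tag{3}$$

## 4. CONSISTENCY OF EMPIRICAL EQUILIBRIA

Let $R$ be either $S$ or $A$. Write $\mathcal N$ and $\mathcal N_n$ for the equilibria of $u$ and $\hat u_n$ that lie in $R$. The directed Hausdorff distance is

$$h_D(X,Y)=\sup_{x\in X}\inf_{y\in Y}\|x-y\|_\infty,$$

with $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

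THEOREM 4.1 [V, Theorem 5.3]. *Almost surely, $h_D(\mathcal N_n,\mathcal N)\to0$.*

PROOF. Fix an outcome satisfying (3), and suppose the conclusion fails. Then there is $\delta>0$ such that, for infinitely many $n$, some $s^n\in\mathcal N_n$ is farther than $\delta$ from every point of $\mathcal N$. Since $R$ is compact, a subsequence of these profiles converges to some $s\in R$.

Each pair $(\hat u_n,s^n)$ satisfies (2). By (1), both sides of (2) are polynomials in the pair, so the limit $(u,s)$ satisfies (2) as well. Hence $s\in\mathcal N$, and $\delta<\|s^n-s\|_\infty\to0$ along the subsequence, a contradiction. □

Regret played no part in this proof. For completeness we also record its convergence, using the estimate credited in Section 2.1. Let $\epsilon$ and $\hat\epsilon_n$ denote regret in $u$ and $\hat u_n$.

THEOREM 4.2 [V, Theorem 5.1]. *Almost surely, $\hat\epsilon_n\to\epsilon$ uniformly on $S$.*

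PROOF. The payoff (1) is an average of entries. Replacing $u$ by $\hat u_n$ therefore changes each gain from deviation, and hence their maximum, by at most $2\|\hat u_n-u\|_\infty$. Apply (3). □

REMARK 4.3. *The strong law is unavoidable, because Theorem 4.1 implies it. Give one player two actions, paying a random amount $X$ and a constant $c\ne E[X]$. The theorem forces the sample mean of $X$ to lie eventually on the same side of $c$ as $E[X]$. Letting $c$ range over the rationals gives the strong law.*

## 5. MAP ESTIMATION IN SYMMETRIC GAMES

### 5.1 The Estimator

Now let the game be symmetric, with common action set $A_1$ and $L=|A_1|-1\ge1$. (With one action there is nothing to prove.) For $a,b\in A_1$, let $v(b,a)$ be the payoff from playing $b$ when every opponent plays $a$. We identify $a$ with the profile in which everyone plays it. The symmetric pure equilibria form the set

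$$\mathcal E=\{a: v(b,a)\le v(a,a)\text{ for all } b\}.$$

Call the game *generic* if $v(b,a)\ne v(a,a)$ whenever $b\ne a$. The no-ties assumption of [V] implies this.

As in [V, Section 7], distinct entries are now sampled independently and have known standard deviations $\sigma_{ba}>0$. Let $\hat v_n(b,a)$ average $n_{ba}\ge n$ samples, and put $\tau_{ba}=\sigma_{ba}/\sqrt{n_{ba}}$. Under the Gaussian model with a flat prior, the posterior payoffs against $a$ are

$$V_b=\hat v_n(b,a)+\tau_{ba}Z_b,\qquad b\in A_1,$$

where the $Z_b$ are independent standard normal variables. Holding the data fixed, define

$$P_n(a)=\Pr\nolimits_Z\{V_b\le V_a\text{ for all } b\ne a\}. \tag{4}$$

A *MAP estimate* $\hat a_n$ is a maximizer of $P_n$ over $A_1$.

Conditioning on $V_a$ turns (4) into the integral of [V, Theorem 6.2] at $\epsilon=0$, which is the quantity analyzed in its online companion. (The printed Equation (5) of [V] omits the dependence of its factors on $b$.) We take (4) as the definition, so the actual simulation noise need not be Gaussian.

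### 5.2 Uniqueness and Consistency

THEOREM 5.1 [V, Theorems 7.4 and 7.8].

(i) *If the noise distributions are absolutely continuous, then almost surely the values $P_n(a)$, $a\in A_1$, are distinct. In particular, $\hat a_n$ is unique.*

(ii) *If the game is generic, then almost surely $P_n(a)\to1$ for $a\in\mathcal E$ and $P_n(a)\to0$ for $a\notin\mathcal E$. If also $\mathcal E\neq\emptyset$, then almost surely $\hat a_n\in\mathcal E$ for all large $n$.*

PROOF. For $b\ne a$, set

$$z_n(a,b)=\frac{\hat v_n(a,a)-\hat v_n(b,a)}{\sqrt{\tau_{aa}^2+\tau_{ba}^2}},\qquad Y_b=\frac{\tau_{ba}Z_b-\tau_{aa}Z_a}{\sqrt{\tau_{aa}^2+\tau_{ba}^2}}.$$

Then (4) reads

$$P_n(a)=\Pr\nolimits_Z\{Y_b\le z_n(a,b)\text{ for all } b\ne a\}. \tag{5}$$

Each $Y_b$ is standard normal, and the law of $Y$ does not depend on the data. The linear map $Z\mapsto Y$ is onto $\mathbb R^L$, so $Y$ has a positive density. Thus (5) is continuous and strictly increasing in each score $z_n(a,b)$.

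(i) Let $a\ne a'$, and fix all estimates except $x=\hat v_n(a,a)$. Increasing $x$ raises every score of $a$ and no score of $a'$. Hence $P_n(a)=P_n(a')$ for at most one value of $x$. Since $x$ has a density and is independent of the other estimates, a tie has probability zero by Fubini's theorem. There are finitely many pairs $a,a'$.

(ii) Let $T_n(a)=\min_{b\ne a}z_n(a,b)$, and let $\Phi$ be the standard normal distribution function. The complement of the event in (5) is a union of $L$ events, the likeliest of which has probability $\Phi(-T_n(a))$. Therefore

$$\Phi(-T_n(a))\ \le\ 1-P_n(a)\ \le\ L\,\Phi(-T_n(a)). \tag{6}$$

By (3), the numerator of $z_n(a,b)$ tends almost surely to $v(a,a)-v(b,a)\ne0$, while its positive denominator tends to zero. So $T_n(a)\to+\infty$ for $a\in\mathcal E$, and $T_n(a)\to-\infty$ otherwise. The limits of $P_n$ follow from (6), and the last assertion follows because $A_1$ is finite. □

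REMARK 5.2. *The extension to a symmetric mixed non-equilibrium $s$ [V, Lemma 7.6] is equally short. Choose a profitable deviation. The posterior probability that $s$ is an equilibrium is at most the posterior probability that this deviation has nonpositive gain. Almost surely, the posterior mean of the gain has a positive limit, and its variance is $O(1/n)$. The probability therefore tends to zero by Chebyshev's inequality.*

### 5.3 Discussion

Part (ii) is what the proof of [V, Theorem 7.8] establishes. The printed statement differs in two ways. It assumes a pure equilibrium without requiring it to be symmetric, and it asserts that the estimate eventually stays at one fixed equilibrium. Appendix B shows that both points need correction.

The second assertion does hold under a slightly stronger form of genericity. Define the *margin*

$$\mu(a)=\min_{b\ne a}\frac{v(a,a)-v(b,a)}{\sqrt{\sigma_{aa}^2+\sigma_{ba}^2}}.$$

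THEOREM 5.3. *Suppose the game is generic, $\mathcal E\ne\emptyset$, every $n_{ba}$ equals $n$, and $\mu$ has a unique maximizer $a^*$. Then $a^*\in\mathcal E$, and almost surely $\hat a_n=a^*$ for all large $n$.*

PROOF. The elements of $\mathcal E$ are exactly the actions with positive margin, so $\mu(a^*)>0$ and $a^*\in\mathcal E$. Given $a\ne a^*$, choose $\alpha,\beta$ with $\max\{0,\mu(a)\}<\alpha<\beta<\mu(a^*)$. By (3), $T_n/\sqrt n\to\mu$ almost surely. For large $n$, (6) then gives

$$1-P_n(a^*)\le L\,\Phi(-\beta\sqrt n)<\Phi(-\alpha\sqrt n)\le1-P_n(a).$$

The middle step uses $\Phi(-x-h)\le e^{-h^2/2}\Phi(-x)$ for $x,h\ge0$, obtained by integrating $e^{-(t+h)^2/2}\le e^{-h^2/2}e^{-t^2/2}$ over $t\ge x$. □

For fixed variances, a tie between two margins forces one of finitely many nontrivial linear equations in the payoffs. The uniqueness hypothesis thus excludes only games in a finite union of hyperplanes.

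## 6. CONCLUSION

Empirical equilibria are consistent because the inequalities defining equilibrium survive passage to a limit. This gives a much shorter proof than the original, although it only matches the classical closed-graph argument. The further simplification concerns the MAP estimator, whose uniqueness and consistency both follow directly from (5). The same identity shows which equilibrium the estimator generically selects under equal sampling: the one with the largest margin.

## Appendix

### A. COMPARISON WITH THE ORIGINAL PROOFS

| Result in [V] | Used there | Used here |
|---|---|---|
| Theorem 5.3 | Strong law, Theorem 5.1, Claim B.1, Lemma C.1, Claims C.2–C.4 | Strong law and one convergent subsequence |
| Theorem 7.4 | Claims D.5–D.7 on images of sets, absolute continuity of measures and a three-part integral comparison, then conditioning | Monotonicity of a distribution function, then conditioning |
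| Theorem 7.8 | Strong law and Lemmas 7.6 and 7.7, each with a truncated integral and several sample-size thresholds | Strong law and the union bound (6) |

### B. TWO EXAMPLES CONCERNING MAP CONSISTENCY

Both examples are symmetric two-player games with actions $1,2$ and four distinct payoffs.

*The assumed equilibrium must be symmetric.* Take

$$v(1,1)=0,\quad v(2,1)=1,\quad v(1,2)=3,\quad v(2,2)=2.$$

The profile $(1,2)$ is a pure equilibrium, but $\mathcal E$ is empty.

*The estimate need not settle.* Take

$$v(1,1)=1,\quad v(2,1)=0,\quad v(1,2)=2,\quad v(2,2)=3,$$

with $n$ samples per entry and independent standard normal noise. Here $\mathcal E=\{1,2\}$ and $P_n(a)=\Phi(T_n(a))$. Moreover,

$$D_n=T_n(1)-T_n(2)=\frac{G_1+\dots+G_n}{\sqrt{2n}},$$

where the $G_j$ are independent $N(0,4)$ variables. Every $D_n$ has law $N(0,2)$, so

$$\Pr\{\limsup_n D_n\ge1\}\ \ge\ \limsup_n\Pr\{D_n\ge1\}\ >\ 0.$$

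The event on the left is a tail event of the $G_j$, so it has probability one by Kolmogorov's zero–one law. By symmetry, $\liminf_n D_n\le-1$ almost surely. Hence, with probability one, $\hat a_n$ takes each of the values $1$ and $2$ infinitely often.
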